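\documentclass[conference,final]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}:}

\begin{document}

\title{Second-Order Outage Capacity of Balanced Multihop Lines
with Two-Level or Low-SNR Rayleigh Block Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short messages let a relay decode early, while long messages average out fading. The price of needing both is studied for a fixed line of full-duplex Gaussian hops with equal ergodic capacities $C$. There are $n$ arbitrarily long blocks with independent fading, power is constrained per block, and no transmitter knows the fading ahead of it. Suppose every hop that ends at a relay has either two fading levels or Rayleigh fading with mean signal-to-noise ratio (SNR) at most 0\,dB. It is shown that the outage capacity is then $C-(\Gamma+o(1))(\ln n/n)^{1/3}$ for every fixed outage probability, and $\Gamma$ is determined. The converse covers all source and relay strategies. An optimal code hashes long messages to short ones and superposes these along diagonals. For other fading laws with finite capacity variance, upper and lower bounds on the coefficient are given.
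\end{abstract}

%=============================================================
\section{Introduction}
A relay that uses decode-forward (DF)~\cite{CEG} must wait until a message can be decoded. Kramer and Hou~\cite{KH} observed that long messages therefore obstruct DF, but expected them to be more reliable under slow fading. They suggested hashing a long message to short ones, which a relay decodes when its channel is good. Short and long messages give the same noisy network coding rates~\cite{HK}. However, those rates ignore the time spent waiting. We ask how far early decoding and reliability can be combined under a deadline, by any code at all.

Consider a line of hops with equal ergodic capacities and a deadline of $n$ fading blocks. For one hop, the outage capacity~\cite{OSW} is within $O(n^{-1/2})$ of $C$ by the central limit theorem. The cut-set bound gives nothing stronger for a line. On the other hand, DF with messages of $u$ blocks loses about $u/n$ by waiting and $\sqrt{(\ln n)/u}$ by backing off its rate. The best $u$ gives a loss of order $(\ln n/n)^{1/3}$. Our main goal is a converse that matches the best code in its \emph{coefficient}. We obtain one for two-level fading at all SNRs, and for Rayleigh fading up to 0\,dB, with any fixed number of hops.

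The closest earlier work that we know is that of Fong and Tan~\cite{FT}, whose second-order bounds for the Gaussian degraded relay channel differ in order. Delay and error exponents for relaying are studied in~\cite{CS,LS}. Layered codes for fading are studied for two hops in~\cite{SS} and for several blocks in~\cite{WY}. We know of no earlier determination of the second-order coefficient for the lines considered here.

Several ingredients are borrowed. Diagonal layering appears in~\cite{Foschini,WSK}, and the forwarding of random linear combinations appears in~\cite{Lun}. The converse uses the relation between mutual information and minimum mean-square error (MMSE)~\cite{GSV} in the manner of area theorems~\cite{MMRU,PSS}. Transport arguments for relay converses appear in~\cite{BWO}. Our main new step is to apply the area argument to a rare fade that travels along with the transmission.

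%=============================================================
\section{Taxonomy and Results}\label{sec:tax}
There are $K\ge2$ hops and $n$ blocks of $N$ complex symbols. After the phase is removed, hop $j$ in block $i$ is
\begin{align}
 Y_{ji}=\sqrt{S_{ji}}\,X_{ji}+Z_{ji},\qquad |X_{ji}|^2\le 2N,
\end{align}
where $Z_{ji}$ is standard Gaussian in $\mathbb{R}^{2N}$. All noises and states are independent, and $S_{ji}$ has a law $P_j$. Write $c(s)=\ln(1+s)$. We assume that on every hop
\begin{align}
 \E\,c(S)=C>0,\qquad V=\mathrm{Var}\,c(S)<\infty ,
\end{align}
where $C$ is common to all hops.

Relay $j$ receives hop $j$ and feeds hop $j+1$. It knows its past outputs and the past states of hops $1,\dots,j$. The source knows no states and the sink knows all of them.

A rate $R$ is \emph{$\epsilon$-achievable} if there are a set of state arrays of probability at least $1-\epsilon$, and codes with $\lceil e^{NnR}\rceil$ messages, such that the error probability vanishes as $N\to\infty$ for each array in the set. The outage capacity $C_\epsilon(n)$ is the supremum of these rates. We put
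\begin{align}
 \delta=(\ln n/n)^{1/3},\quad \omega=n\delta,\quad\text{so that}\quad \delta^2\omega=\ln n.
\end{align}

The following terms describe a partly decoded block on a hop with state $S$.
\begin{itemize}
\item A \emph{profile} is a Borel function $m$ on $[0,\infty)$ with $0\le m\le m_0$, where $m_0(s)=1/(1+s)$. One may think of $m(s)$ as the MMSE of the block at state $s$.
\item The \emph{residual power} is $a_m(s)=m(s)/(1-sm(s))\in[0,1]$. A profile is \emph{layered} if $a_m$ is nonincreasing.
\item The \emph{spread} $\|m\|$ is the standard deviation of $\int_0^S m$. We use the same seminorm for differences of profiles. A profile has $\|m\|\le\|m_0\|=\sqrt V$.
\item The \emph{backlog} is $B(m)=\E\,c\big(S\sup_{s\ge S}a_m(s)\big)$.
\item A \emph{chain} is a finite sequence of profiles $m_0\ge m_1\ge\dots\ge m_J=0$. Its \emph{length} is
\begin{align}
 \sum_{\tau=1}^J\sqrt{B(m_{\tau-1})}\;\|m_{\tau-1}-m_\tau\|. \label{eq:length}
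\end{align}
\end{itemize}
Let $\kappa^-$ be the infimum of the length over all chains. Let $\kappa^+\ge\kappa^-$ be the infimum over chains of layered profiles.

Given $\kappa_1,\dots,\kappa_{K-1}\ge0$, set $\gamma_K=0$ and define $\gamma_j\ge\gamma_{j+1}$ by
\begin{align}
 \gamma_j^2(\gamma_j-\gamma_{j+1})=\tfrac32\kappa_j^2 . \label{eq:rec}
\end{align}
Write $\Gamma(\kappa)=\gamma_1$. For two hops, $\Gamma=(3\kappa_1^2/2)^{1/3}$.

\begin{theorem}\label{th:main}
Fix $K$, the laws $P_j$, and $0<\epsilon<1$. Let $\kappa_j^\pm$ be the constants of $P_j$. As $n\to\infty$,
\begin{align}
 \Gamma(\kappa^-)-o(1)\le\frac{C-C_\epsilon(n)}{(\ln n/n)^{1/3}}\le\Gamma(\kappa^+)+o(1). \label{eq:main}
\end{align}
\end{theorem}

\begin{theorem}\label{th:match}
(a) If $S=s'$ with probability $p$ and $S=s''>s'$ otherwise, then $\kappa^-=\kappa^+$ and both equal
\begin{align}
 p\sqrt{1-p}\int_0^1\frac{(s''-s')\sqrt{\ln(1+as')}}{(1+as')(1+as'')}\,da. \label{eq:two}
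\end{align}
(b) If $S$ is exponential with mean $\rho\le1$, then $\kappa^-=\kappa^+$.

\noindent(c) Every law has $\kappa^+\le\frac23\sqrt{CV}$. Moreover, $\kappa^->0$ if the support of $S$ contains two positive numbers.
\end{theorem}

Thus the two sides of \eqref{eq:main} agree if each of the first $K-1$ hops is of type (a) or (b).

We use three facts about profiles. First, $m$ is layered if and only if
\begin{align}
 m(s+t)\le \frac{m(s)}{1+t\,m(s)}\quad\text{for all } s,t\ge0. \label{eq:lay}
\end{align}
The right side is concave in $m(s)$, so the layered profiles form a convex set.

Second, $B$ is nondecreasing and convex, with $B(0)=0$ and $B(m_0)=C$. Indeed, for $s\ge S$ the function $\ln(1-(s-S)x)-\ln(1-sx)$ is nondecreasing and convex in $x=m(s)$.

Third, define for a chain
\begin{align}
 \cE=\sum_{\tau=1}^J\|m_{\tau-1}-m_\tau\|^2,\qquad \cB=\sum_{\tau=0}^{J-1}B(m_\tau).
\end{align}
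Then $(\kappa^\pm)^2=\inf\cE\cB$ over the respective class. The Cauchy--Schwarz inequality gives one direction. For the other, divide step $\tau$ linearly into
$\lceil t(\|m_{\tau-1}-m_\tau\|+\eta)/\sqrt{B(m_{\tau-1})+\eta}\,\rceil$
equal steps. Let $t\to\infty$ and then $\eta\to0$.

%=============================================================
\section{Hashed Layers Suffice}\label{sec:ach}
We prove the right side of \eqref{eq:main}. Sizes of bit strings are measured in units of $N$ nats, and $N\to\infty$ for each fixed $n$.

\step{Code Construction}
Fix a hop and a layered chain with residual powers $a_0,\dots,a_J$. Choose a finite grid $0=s_0<\dots<s_Q$, and let $\lfloor s\rfloor$ be the largest grid point not above $s$. The receiver adds noise to lower its state to $\lfloor S\rfloor$. The grids increase with $n$, become dense in $[0,\infty)$, and eventually contain each discontinuity of the $a_\tau$. We also require $\E\,c(\lfloor S\rfloor)\ge C-1/n$.

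Cut $[0,1]$ at all the numbers $a_\tau(s_l)$. Each interval $(a',a'']$ is a \emph{layer} of power $a''-a'$. If the higher layers are removed and the lower ones are treated as noise, it supports the rate $r(s)=c(sa'')-c(sa')$, which increases with $s$.

In every block, a layer carries a short message made of $Q$ strings called \emph{keys}. Key $l$, $0\le l<Q$, has size $(1-1/n)(r(s_{l+1})-r(s_l))$. Its \emph{age} is the $\tau$ for which
\begin{align}
 a_\tau(s_l)\le a'<a''\le a_{\tau-1}(s_l).
\end{align}
Each block and layer has an independent Gaussian code book, and the codewords of a block are added. The factor $1-1/n$ leaves room for the usual power back-off.

In a block with state $s_l$, call the keys with index below $l$ \emph{visible} and the others \emph{hidden}. Since $a_\tau$ is nonincreasing, the code has the following property.

\smallskip\noindent
(P) A receiver that knows the hidden keys of age at most $\tau$ can successively decode all layers above $a_\tau(s_l)$. These layers contain every visible key of age at most $\tau$. The visible keys in the other layers have total size at most $c(s_la_\tau(s_l))$.
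\smallskip

Let $G_\tau(s)$ be the total size of the visible keys of age $\tau$ at state $s$. We have $\sum_\tau\E\,G_\tau(S)=C-O(1/n)$. Dominated convergence gives
\begin{align}
 &G_\tau(S)\to\int_0^S(m_{\tau-1}-m_\tau)\quad\text{in }L^2, \label{eq:G}\\
 &\E\,c\big(\lfloor S\rfloor a_\tau(\lfloor S\rfloor)\big)\to B(m_\tau). \label{eq:locked}
\end{align}

Group the blocks into consecutive \emph{cells}. The keys of age $\tau$ in cell $k$ belong to \emph{diagonal} $k+\tau-1$. Each diagonal $d$ carries one long message and has a back-off $x_d$, chosen below.

\step{Transmitter}
The transmitter reads a stream of data bits. In each block of cell $k$, it appends $\E\,G_\tau(S)$ units of the stream to the message of diagonal $k+\tau-1$, for $\tau=1,\dots,J$. However, it omits the last $x_d$ units of this schedule for diagonal $d$.

Each key bit is an independent random affine function, over the binary field, of the bits appended to its diagonal so far. The short messages are thus hashes of prefixes of long messages.

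\step{Relay}
After cell $d$, the relay decodes diagonal $d$. In each block of the diagonal, it tries every value of the diagonal's hidden keys and uses (P) to find the visible ones. This gives a list for each block. The relay looks for the unique message whose keys lie in all the lists. After the last cell, it decodes the remaining diagonals in order.

The relay also decodes all layers permitted by (P), even if their keys belong to unfinished diagonals. Every known key bit gives a linear function of the stream. The relay appends this value to its own outgoing stream if the function is linearly independent of those appended earlier. It does the same with decoded message bits. In the end, the outgoing stream is an invertible linear function of the incoming one.

\step{Sink Terminal}
The sink decodes the stream of the last hop. It then inverts the linear maps of the relays, which are determined by the states.

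\step{Analysis}
For each hop $j<K$, choose a layered chain and a number $\cE_j'>\cE_j$. Compute $\gamma_j$ from \eqref{eq:rec} with $\kappa_j^2=\cE_j'\cB_j$. Fix $\zeta>0$ and write
\begin{align}
 z=1-t/n,\qquad g_j(z)=\gamma_j(z+\zeta)^{2/3}.
\end{align}
A cell of hop $j$ that starts at time $t$ has length $u$, and the diagonals ending there have back-off $x$, where up to rounding
\begin{align}
 u=\frac{\omega\,(g_j(z)-g_{j+1}(z))}{\cB_j},\qquad x=\sqrt{\tfrac23\cE_j'u\ln n}.
\end{align}
By \eqref{eq:rec} we have $x/u=\delta g_j'(z)$. The last hop uses $J=1$, one cell, and back-off $n^{0.6}$. Hop $j$ stops at the time $t_j$ given by $(n-t_j)C=\omega(g_j(0)+(K-j)\zeta)$.

\begin{enumerate}
\item \emph{Diagonals are decoded.} Consider a wrong message that first differs from the true one in block $i$. Its keys from block $i$ on are uniform and independent of the lists. They lie in the lists with probability at most $\exp(-N\sum G)$, where the sum runs over the blocks of the diagonal from $i$ on. There are at most $\exp(N(\sum\E\,G-x_d))$ such messages. Decoding therefore succeeds if every suffix has $\sum(\E\,G-G)<x_d$.

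These summands are independent and at most $C$. Their total variance is at most $u(\cE_j+o(1))$ by \eqref{eq:G}. Bernstein's maximal inequality bounds the failure probability by
\begin{align*}
 \exp\Big(\frac{-x^2}{2u(\cE_j+o(1))+2Cx/3}\Big)=o(n^{-1/3}).
\end{align*}
There are $O(n^{1/3})$ diagonals. Kolmogorov's inequality handles the last hop.

\item \emph{The relay keeps up.} Consider a time $t$ in cell $k$. A union bound over first nonzero blocks shows the following. In an unfinished diagonal, the linear map from the appended bits to the known keys has a kernel of dimension at most
\begin{align*}
 \max_i\big[\text{appended}-\text{known, in blocks $i$ to $t$}\big]^+ +o(1),
\end{align*}
in our units and with probability tending to one as $N\to\infty$.

By Kolmogorov's inequality, the sums of $G_\tau$ over all intervals are simultaneously within $o(\omega)$ of their means, with probability $1-o(1)$. The same holds for the variables in \eqref{eq:locked}. Property (P) applies to cell $k-\tau$ with age $\tau$. The relay therefore lacks at most
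\begin{align*}
 u\cB_j+o(\omega)=\omega\,(g_j(z)-g_{j+1}(z))+o(\omega)
\end{align*}
units of the data read so far by its transmitter.

\item \emph{No transmitter runs out of data.} For $t\le t_j$, the amount that hop $j$ reads after time $t$ is
\begin{align*}
 D_j(t)=(n-t)C-\omega\big(g_j(z)+(K-j)\zeta+o(1)\big).
\end{align*}
Take a message of size $D_1(0)$, and pad the start of each later stream with known zeros. Before block $t\le t_j$, relay $j$ lacks at most
\begin{align*}
 D_j(t-1)+\omega(g_j-g_{j+1})+o(\omega)\le D_{j+1}(t)
\end{align*}
units of the whole stream. After $t_j$ it lacks nothing. Hence every bit is ready when hop $j+1$ needs it.
\end{enumerate}

The state conditions above hold with probability $1-o(1)$. They involve only finitely many quantized arrays, so one sequence of codes works for all arrays that satisfy them. The rate is $D_1(0)/n$. Now let $\zeta\to0$ and $\cE_j'\cB_j\to(\kappa_j^+)^2$, and use the continuity of $\Gamma$.

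%=============================================================
\section{Waiting Is Necessary}\label{sec:conv}
We prove the left side of \eqref{eq:main}. The proof also permits a relay to use its output of the current block.

Fix a code with message $W$. Information quantities are evaluated for a fixed state array and divided by $N$, except for the scalar quantities of Lemma~\ref{le:scalar}. Let $X_j$ be the whole input of hop $j$, and let $Y_j^t$ be its first $t$ output blocks. Define the \emph{waste} and the \emph{loss} by
\begin{align}
 F_j(t)&=\textstyle\sum_{i\le t}c(s_{ji})-I(X_j;Y_j^t),\\
 \Lambda_j(t)&=\textstyle\sum_{i\le t}c(s_{ji})-I(W;Y_j^t).
\end{align}
Both $F_j$ and $\Lambda_j-F_j=I(X_j;Y_j^t|W)$ start at zero and are nondecreasing.

Fix $j<K$ and constants $h,H,\sigma$. Divide time into cells of $u=\lceil h\omega\rceil$ blocks and \emph{windows} of $w=Hu$ blocks. For a cell boundary $t$ in the window $(t_0,t_0+w]$, let $\mu_{it}$ be the MMSE per real coordinate of $X_{ji}$ given $Y_j^t$. Put
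\begin{align}
 M_t=\sum_{t_0<i\le t:\ s_{ji}\le\sigma}-\ln(1-s_{ji}\mu_{it}).
\end{align}
We show that a relay must withhold about $M_t$ units of information, and that keeping $M_t$ small causes waste.

\subsection*{What a Relay Must Withhold}

\begin{lemma}\label{le:scalar}
Let $Y=X+Z$, where $X$ is a bounded scalar and $Z$ is an independent standard Gaussian. Let $U$ be any random variable with $\ell=I(Z;X,U)<\infty$, and put $e=h(Y|U)-h(Z)$. Then $e+\ell\ge0$ and
\begin{align}
 \sqrt{1-\mmse(Z|Y,U)}+\sqrt{2\ell}\ge\exp(-e-2\ell).
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $e+\ell=I(X;Y|U)$. Let $\psi=\psi(Y,U)$ be nondecreasing in $Y$ and standard Gaussian given $U$. Then
\begin{align*}
 h(Z|X,U)=h(Z)-\ell,\quad h(\psi|X,U)\ge h(Z)-e-\ell.
\end{align*}
Given $(X,U)$, we can write $Z=f(A)$ and $\psi=g(A)$ with $A$ standard Gaussian and $f,g$ nondecreasing. Let $\Phi$ be the distribution function of $A$. Hoeffding's identity shows that the conditional covariance is at least
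\begin{align*}
 \iint\Phi(x\wedge y)\big(1-\Phi(x\vee y)\big)f'(x)g'(y)\,dx\,dy.
\end{align*}
The kernel is a probability density with standard Gaussian marginals. By Jensen's inequality, the integral is at least $\exp(\E\ln f'(A)+\E\ln g'(A))$. The two expectations are the conditional entropies of $Z$ and $\psi$, each minus $h(A)$.

A second use of Jensen's inequality shows that the mean conditional covariance is at least $\exp(-e-2\ell)$. Since $\E[\E(Z|X,U)^2]\le2\ell$, we get $\E[Z\psi]\ge\exp(-e-2\ell)-\sqrt{2\ell}$. Finally, $(\E[Z\psi])^2\le1-\mmse(Z|Y,U)$.
\end{IEEEproof}

\begin{lemma}\label{le:hold}
For every state array there are numbers $\nu\ge0$, one per window, whose sum is at most $\Lambda_j(n)+\Lambda_{j+1}(n)$ and for which
\begin{align}
 M_t\le{}& I(W;Y_j^t)-I(W;Y_{j+1}^t)\nonumber\\
 &+2\nu+2\sqrt{(1+\sigma)w\nu}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Drop the index $j$ and write $T=Y_{j+1}^t$. Apply Lemma~\ref{le:scalar} to each real coordinate of block $i$, with $U$ consisting of $T$ and all earlier coordinates of $Y$. Since $T$ is generated from $Y^t$, estimation from $Y^t$ is at least as good as the estimation in that lemma.

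Let $e_i$ and $\ell_i$ be the sums over the block of $e$ and $\ell$, divided by $N$. Averaging over the $2N$ coordinates gives
$\sqrt{1-s_i\mu_{it}}+\sqrt{\ell_i}\ge\exp(-e_i/2-\ell_i)$.
As $1-s_i\mu_{it}\ge1/(1+s_i)$, we obtain
\begin{align}
 -\ln(1-s_i\mu_{it})\le e_i+2\ell_i+2\sqrt{(1+s_i)\ell_i}. \label{eq:block}
\end{align}

Let $Y'$ be the output in blocks $t_0+1$ to $t$. The chain rule gives
\begin{align*}
 \textstyle\sum_{t_0<i\le t}e_i\le I(W;Y'|T,Y^{t_0})+I(X;Y'|W,Y^{t_0}).
\end{align*}
The first term is at most $I(W;Y^t)-I(W;T)$. The second is at most the increase $\nu'$ of $\Lambda_j-F_j$ over the window.

Next, $\sum\ell_i\le\nu''$, where $\nu''=I(Z_{t_0+1}^{t_0+w};Y_{j+1}^n|X,Z^{t_0})$. The sum of $\nu''$ over the windows is at most
\begin{align*}
 I(Y^n;Y_{j+1}^n|X)&\le I(Y^n;Y_{j+1}^n)-I(W;Y_{j+1}^n)\\
 &\le\Lambda_{j+1}(n).
\end{align*}
Put $\nu=\nu'+\nu''$ and sum \eqref{eq:block}. Use $e_i+\ell_i\ge0$ for the blocks with $s_i>\sigma$.
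\end{IEEEproof}

\subsection*{A Traveling Fade}
By the \emph{past} of a window we mean all states of hops $1,\dots,j-1$ and the earlier states of hop $j$. The past fixes the joint law of $X_j$ and $Y_j^{t_0}$. Given the past, $M_t$ and the increase of $F_j$ depend only on the states of hop $j$ in the window.

Call a window \emph{hit} if $M_t>b\,\omega$ for one of its cell boundaries $t$.

\begin{lemma}\label{le:fade}
Let $b>0$ and $0<\xi<\sqrt{2/3}\,\kappa_j^-/\sqrt b$. There are $h,H,\sigma,\eta>0$ such that the following holds for all large $n$ and all codes. If a window is hit with conditional probability at most $n^{\eta-1/3}$ given its past, then the conditional mean increase of $F_j$ over it is at least $\xi w\delta$.
\end{lemma}
\begin{IEEEproof}
Write $\kappa=\kappa_j^-$. We choose $\eta,h$ small and then $J$, $H$, $\sigma$ large, in that order.

\emph{1) The shape of the fade.}
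Let $\cD$ be the convex set of sequences $m_0\ge m_1\ge\dots\ge m_J\ge0$ with $h\sum_{\tau=1}^JB(m_\tau)\le b+\eta$. Appending the zero profile gives a chain. Its last step has length at most $\sqrt{V(b+\eta)/(hJ)}$, which is below $\eta$ for large $J$. By the Cauchy--Schwarz inequality, every member of $\cD$ satisfies
\begin{align*}
 \Big(\sum_{\tau=1}^J\|m_{\tau-1}-m_\tau\|^2\Big)^{1/2}\ge r:=\frac{(\kappa-\eta)\sqrt h}{\sqrt{b+\eta+hC}}.
\end{align*}

Map a member of $\cD$ to the $J$ random variables $-\int_0^S(m_{\tau-1}-m_\tau)$, each centered. The image is bounded and convex in $L^2(P_j)^J$. Normalize the point of least norm in its closure. The result has inner product at least $r$ with the whole image, and its components are nonincreasing in $S$.

Truncating and centering these components gives bounded nonincreasing functions $\phi_\tau$ with $\E\,\phi_\tau=0$ and $\sum\E\,\phi_\tau^2\le1$. Put $\pi'_\tau(s)=\E[\phi_\tau(S);S\le s]$, which is nonnegative. For a high truncation level, Fubini's theorem gives
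\begin{align}
 \sum_{\tau=1}^J\int_0^\infty\pi'_\tau\,(m_{\tau-1}-m_\tau)\ge(1-\eta)r\quad\text{on }\cD. \label{eq:dual}
\end{align}

Let $\pi_\tau=\min_{\tau'\le\tau}\pi'_{\tau'}$. Then \eqref{eq:dual} also holds with $\pi$ in place of $\pi'$. To see this, move each decrement $m_{\tau-1}(s)-m_\tau(s)$ to the first step that attains the minimum defining $\pi_\tau(s)$. This only lowers the profiles, so the new sequence lies in $\cD$, and we apply \eqref{eq:dual} to it. Set $\pi_\tau=\pi'_\tau=0$ for $\tau>J$.

\emph{2) Two changes of the state law.}
Let $\theta=\delta\sqrt{(2/3-4\eta)/h}$. \emph{Configuration} $k$ consists of the first $k$ cells of the window, where cell $k-\tau+1$ has age $\tau$. Its states are independent, and those of age $\tau$ have the distribution function $P_j[0,s]+\theta\pi_\tau(s)$. This is a minimum of distribution functions, and hence is one. The states improve stochastically with age.

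The \emph{primed} configuration uses $\pi'_\tau$ instead. Its states are stochastically worse, and have density $1+\theta\phi_\tau$ with respect to $P_j$. Under the primed law, the log-likelihood ratio against the true law has variance $O(\ln n)$ and mean at most
\begin{align*}
 (1+o(1))u\theta^2/2=(1/3-2\eta+o(1))\ln n.
\end{align*}
Let $t=t_0+ku$. Chebyshev's inequality and the hypothesis show that $M_t>b\,\omega$ has primed probability at most $o(1)+n^{1/3-3\eta/2}n^{\eta-1/3}=o(1)$. Since $M_t\le w\,c(\sigma)$, its primed mean is at most $(b+o(1))\omega$.

\emph{3) The profiles of the code.}
For a block $i$ of configuration $k$, let $m^{(k,i)}(s)$ be the mean of $\mu_{it}$ when the state of block $i$ is set to $s$. Increasing $s$ is equivalent to adding an independent observation. A linear estimate from that observation proves \eqref{eq:lay}. Also $m^{(k,i)}(0)\le1$. Thus $m^{(k,i)}$ is a layered profile and
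\begin{align*}
 B(m^{(k,i)})=\E\big[-\ln(1-Sm^{(k,i)}(S))\big].
\end{align*}
Passing to the primed law for the other blocks increases the MMSE. For block $i$ itself, it changes the density by a factor $1+o(1)$. Jensen's inequality and step 2 now give
\begin{align*}
 \sum_iB(m^{(k,i)})\le(b+o(1))\omega+w\,\E[c(S);S>\sigma].
\end{align*}
This is at most $(b+\eta)\omega$ for large $\sigma$ and $n$.

Let $m^{(k)}_\tau$ be the average of $m^{(k,i)}$ over the cell of age $\tau$, or zero if $\tau>k$. Going from $k$ to $k+1$ improves the states and adds a cell, so $m^{(k+1)}_{\tau+1}\le m^{(k)}_\tau$. Hence the profiles
\begin{align*}
 \bar m_\tau=\frac1H\sum_{k=0}^{H-1}m^{(k)}_\tau,\qquad \tau=1,\dots,J,
\end{align*}
decrease with $\tau$. With $\bar m_0=m_0$, they form a member of $\cD$ by the convexity of $B$.

\emph{4) The area argument.}
Let $A_k$ be the mean information about $X_j$ in the outputs of configuration $k$, given $Y_j^{t_0}$. The derivative of this information with respect to the state of a block is that block's MMSE per real coordinate~\cite{GSV}.

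Pass from $k$ to $k+1$ by aging the blocks one at a time and then adding the new cell. Blocks aged earlier only reduce the MMSE of those aged later. The new cell contributes at most its mean capacity. Therefore
\begin{align*}
 A_{k+1}-A_k\le{}&u\theta\sum_{\tau=1}^J\int(\pi_\tau-\pi_{\tau+1})\,m^{(k)}_\tau\\
 &+u\Big(C-\theta\int\pi_1m_0\Big).
\end{align*}
Restoring the true law in configuration $H$ adds at most $u\theta\sum_\tau\int\pi_\tau m_0\le u\theta J\sqrt V$.

Sum over $k$, and then sum by parts over $\tau$. The mean increase of $F_j$ is at least
\begin{align*}
 w\theta\sum_{\tau=1}^J\int\pi_\tau(\bar m_{\tau-1}-\bar m_\tau)-u\theta J\sqrt V.
\end{align*}
By step 1 this is at least $w\theta\big((1-\eta)r-J\sqrt V/H\big)$. Finally, $\theta r/\delta\to\sqrt{2/3}\,\kappa/\sqrt b$ as $\eta,h\to0$.
\end{IEEEproof}

\subsection*{Adding Up the Windows}
Suppose $C-C_\epsilon(n)<\gamma\delta$ for infinitely many $n$. For each such $n$, Fano's inequality gives a code with
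\begin{align}
 I(W;Y_K^n)\ge nC-\gamma\omega-1 \label{eq:fano}
\end{align}
on a set of state arrays of probability at least $(1-\epsilon)/2$.

Fix $j,b,\xi$ as in Lemma~\ref{le:fade}. Each of the following has probability $1-o(1)$.
\begin{enumerate}
\item On every hop, $\sum_{i\le t}c(s_i)=tC+o(\omega)$ uniformly in $t$. This is Kolmogorov's inequality.
\item Over every interval of windows, the increase of $F_j$ is within $o(\omega)$ of the sum of its conditional means. Indeed, changing one state from $s$ to $s'$ changes a window's increase by at most $|c(s)-c(s')|$. The Efron--Stein inequality bounds its conditional variance by $wV$, and Doob's inequality applies.
\item Over every interval of windows, the conditional hit probabilities $p$ satisfy $\sum p\le2(\#\text{hits}+\ln n)$. Indeed, $\exp(\sum p/2-\#\text{hits})$ is a supermartingale from each of the $O(n^{1/3})$ starting points.
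\end{enumerate}

By a diagonal argument, we can choose one array for each large $n$ that satisfies \eqref{eq:fano} and eventually has these properties for every $j$ and all admissible rational $b,\xi$. By Helly's theorem, along a subsequence $\Lambda_j(\lfloor xn\rfloor)/\omega\to\lambda_j(x)$ for $0\le x\le1$. The limits are nondecreasing, and data processing gives
\begin{align}
 0\le\lambda_1\le\dots\le\lambda_K\le\gamma.
\end{align}

Suppose $x<y$ and $\lambda_{j+1}(y)-\lambda_j(x)<b$. In Lemma~\ref{le:hold}, all but $O(\ln n)$ windows have $\nu\le\omega/\ln n$. Those among them that lie between $xn$ and $yn$ have
\begin{align*}
 M_t\le\Lambda_{j+1}(t)-\Lambda_j(t)+o(\omega)<b\,\omega.
\end{align*}
So this interval has $O(\ln n)$ hits. By property 3, only $O(n^{1/3-\eta}\ln n)$ of its windows violate the hypothesis of Lemma~\ref{le:fade}. This is a vanishing fraction. Property 2 now gives $\lambda_j(y)-\lambda_j(x)\ge\xi(y-x)$.

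Put $g_j(z)=\gamma-\lambda_j(1-z)$. Letting $y\downarrow x$ and optimizing $b$ and $\xi$, we find that almost everywhere
\begin{align}
 g_j'\sqrt{g_j-g_{j+1}}\ge\sqrt{2/3}\,\kappa_j^-. \label{eq:ode}
\end{align}
The functions $\hat g_j(z)=\gamma_jz^{2/3}$, with $\gamma_j$ computed from $\kappa^-$, satisfy \eqref{eq:ode} with equality.

We show by downward induction that $g_j\ge\hat g_j$. This is clear for $j=K$, and the step is clear if $\kappa_j^-=0$. Otherwise, suppose $g_j(z_1)<\hat g_j(z_1)$. Let $z_0$ be the supremum of the $z<z_1$ with $g_j(z)\ge\hat g_j(z)$. Monotonicity gives $g_j(z_0)\ge\hat g_j(z_0)$. On $(z_0,z_1)$ we have $g_j-g_{j+1}\le\hat g_j-\hat g_{j+1}$, so $g_j'\ge\hat g_j'$ almost everywhere. A monotone function increases by at least the integral of its derivative, and we have a contradiction.

Hence $\gamma\ge g_1(1)\ge\Gamma(\kappa^-)$. This completes the proof of Theorem~\ref{th:main}.

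%=============================================================
\section{Matching the Bounds}\label{sec:match}
We prove Theorem~\ref{th:match}.

\subsection*{Two Levels}
Let $v(a)=c(as'')-c(as')$. For any chain, define $a_\tau$ by $v(a_\tau)=\int_{s'}^{s''}m_\tau$. The $a_\tau$ decrease from $1$ to $0$, and
\begin{align*}
 \|m_{\tau-1}-m_\tau\|&=\sqrt{p(1-p)}\,\big(v(a_{\tau-1})-v(a_\tau)\big),\\
 B(m_\tau)&\ge p\,c(a_\tau s').
\end{align*}
The length is therefore at least an upper Riemann sum for $p\sqrt{1-p}\int_0^1\sqrt{c(as')}\,dv(a)$, which is \eqref{eq:two}.

Conversely, take the layered profiles with residual power $a_\tau$ below $s''$ and zero from $s''$ on, where $a_1=1$. The first step has zero spread, and the later steps meet the bound on $B$ with equality. Refining the partition proves (a).

\subsection*{Rayleigh Fading}
Let $f(s)=e^{-s/\rho}/\rho$ and $B_0(m)=\E[-\ln(1-Sm(S))]$. Then $B_0\le B$, with equality for layered profiles. For $\lambda>0$ and a profile $g$, let $\Pi g$ be the profile $m$ that minimizes
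\begin{align}
 \tfrac12\|m-g\|^2+\lambda B_0(m).
\end{align}
Up to null sets, the profiles form a compact convex set in the Hilbert norm $\|\cdot\|$, and $B_0$ is convex and lower semicontinuous. Thus $\Pi$ is well defined and continuous.

Put $D(s)=\int_0^s(g-m)$ and define $q$ by
\begin{align*}
 \lambda f(s)q(s)=\E[D(S)-\E D(S);\,S>s].
\end{align*}
The optimality condition says that $a_m(s)$ equals $(q(s)-s)/s^2$ clipped to $[0,1]$. We use this version of $m$. Direct differentiation gives
\begin{align}
 \lambda(fq')'=f\,(m-g),\quad q(0)=0,\quad \lim_{s\to\infty}fq'=0. \label{eq:q}
\end{align}

We need a maximum principle. Suppose $z'$ is locally absolutely continuous, $z(0)=0$, and $fz'\to0$. Then $(fz')'>0$ on a set of positive measure in each component of $\{z<0\}$. Otherwise $fz'$ would become negative in the component and stay below a negative constant. The component would be unbounded, contradicting $fz'\to0$.

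\emph{The map $\Pi$ preserves order.} Let $g\ge\tilde g$ and $z=q-\tilde q$. Where $z<0$ we have $m\le\tilde m$, and hence $(fz')'\le0$ by \eqref{eq:q}. So $z\ge0$ everywhere and $m\ge\tilde m$.

\emph{The map $\Pi$ preserves layering if $\rho\le1$.} Let $g$ be layered. Suppose $a_m$ is below some $a\in(0,1)$ at one point and above $a$ at a later point. Put
\begin{align*}
 z&=q-s-as^2, & m^a&=a/(1+as),\\
 y&=(1+2as)/\rho-2a, & G&=m^a+\lambda y.
\end{align*}
Then $z$ has the sign of $m-m^a$, and \eqref{eq:q} becomes
\begin{align*}
 \lambda(fz')'=f\,\big[(m-m^a)+(G-g)\big].
\end{align*}
Apply the maximum principle to $z$ and to $-z$. There are points $s<s+t$ with $G(s)>g(s)$ and $G(s+t)<g(s+t)$. However,
\begin{align*}
 G'+G^2=2\lambda m^a\Big(\frac{2+3as}{\rho}-2a\Big)+\lambda^2y^2\ge0.
\end{align*}
Hence $G(s+t)\ge G(s)/(1+tG(s))$, which exceeds $g(s+t)$ by \eqref{eq:lay}. This is a contradiction.

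Now take any chain, with values $\cE$ and $\cB$, and set $4\lambda=\cE/\cB$. Keep $J$, $m_0$ and $m_J=0$ fixed, and consider the convex functional
\begin{align}
 \sum_{\tau=1}^J\|m_{\tau-1}-m_\tau\|^2+4\lambda\sum_{\tau=0}^{J-1}B_0(m_\tau). \label{eq:action}
\end{align}
Its value at the given chain is at most $2\cE$. Its minimizer in the single variable $m_\tau$ is $\Pi\big((m_{\tau-1}+m_{\tau+1})/2\big)$.

Start from $m_1=\dots=m_{J-1}=m_0$, and repeatedly apply all these updates at once. By the two properties of $\Pi$, every iterate is a layered chain, and the iterates decrease. Their limit is a layered chain and a fixed point. It minimizes \eqref{eq:action}, because the first sum is differentiable and the second is separable.

The values $\cE^*,\cB^*$ of the limit thus satisfy $\cE^*+4\lambda\cB^*\le2\cE$. It follows that $\cE^*\cB^*\le\cE\cB$, which proves (b).

\subsection*{General Laws}
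The profiles $(1-\tau/J)m_0$ are layered, and they have backlog at most $(1-\tau/J)C$ by convexity. Letting $J\to\infty$ gives $\kappa^+\le\sqrt{CV}\int_0^1\sqrt x\,dx=\frac23\sqrt{CV}$.

For positivity, choose $0<s'<s''$ such that $\{0<S\le s'\}$ and $\{S\ge s''\}$ have positive probabilities $p'$ and $p''$. Put $x(m)=\int_{s'}^{s''}m$. Each step of a chain has spread at least $\sqrt{p'p''}$ times the decrease in $x$. Also $B(m)\ge\beta(x(m))$, where
\begin{align*}
 \beta(x)=\E\big[c\big(Sx/(s''-s')\big);\,S\le s'\big].
\end{align*}
Hence $\kappa^-\ge\sqrt{p'p''}\int_0^{x(m_0)}\sqrt{\beta(x)}\,dx>0$. This proves (c).

%=============================================================
\section{Discussion}

\subsection*{Advantage of Diagonals}
The chain with $J=1$ is ordinary short-message DF, with messages that shrink toward the deadline. Its length is $\sqrt{CV}$. Theorem~\ref{th:match}(c) improves the resulting coefficient by a factor of at least $(3/2)^{2/3}$ whenever that coefficient is positive.

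The gain can be arbitrarily large. For two levels with $p$ and $s''/s'$ fixed, \eqref{eq:two} stays bounded as the SNR grows, whereas $CV$ tends to infinity.

\subsection*{Advantage of Hashing}
The square root in \eqref{eq:two} involves only the bad state. This is because the relay decodes the short messages of good blocks long before it can decode their long messages. The hashing proposed in~\cite{KH}, once combined with diagonal layering, is therefore second-order optimal for two-level fading. However, the converse shows that no method removes the $(\ln n/n)^{1/3}$ term when a relay's incoming hop has two positive fading levels.

\subsection*{Many Hops}
Suppose the hops are identical and $\kappa^-=\kappa^+=\kappa$. Then $\Gamma$ is $(3\kappa^2/2)^{1/3}$ times $1$, $1.47$, $1.78$ for $K=2,3,4$. By \eqref{eq:rec}, this factor is asymptotic to $(3K)^{1/3}$.

\subsection*{What Remains Open}
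We have not proved $\kappa^-=\kappa^+$ for all laws, nor for Rayleigh fading above 0\,dB. In those cases Theorem~\ref{th:main} gives bounds on the coefficient only. Also, the block length tends to infinity first, and decoding must be reliable outside the outage set. The coefficient for a fixed block length is not determined here.

%=============================================================
\section{Conclusion}
On a block-fading line with equal ergodic capacities, a relay must either hold information back or be fed at a reduced rate. For two-level fading, and for Rayleigh fading up to 0\,dB, the best trade is a shortest path through MMSE profiles. The path lengths of the hops give the second-order outage capacity through one recursion. Long messages that are hashed to short ones and layered along diagonals attain it.

\begin{thebibliography}{16}
\bibitem{CEG} T.~M. Cover and A.~El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, 1979.
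\bibitem{KH} G.~Kramer and J.~Hou, ``Short-message quantize-forward network coding,'' arXiv:1102.4930, 2011.
\bibitem{HK} J.~Hou and G.~Kramer, ``Short message noisy network coding with a decode-forward option,'' arXiv:1304.1692, 2013.
\bibitem{OSW} L.~H. Ozarow, S.~Shamai, and A.~D. Wyner, ``Information theoretic considerations for cellular mobile radio,'' \emph{IEEE Trans. Veh. Technol.}, 1994.
\bibitem{FT} S.~L. Fong and V.~Y.~F. Tan, ``Achievable rates for Gaussian degraded relay channels with non-vanishing error probabilities,'' arXiv:1604.01566, 2016.
\bibitem{CS} A.~Chaaban and A.~Sezgin, ``When can a relay reduce end-to-end communication delay?'' arXiv:1409.2674, 2014.
\bibitem{LS} Y.~H. Ling and J.~Scarlett, ``Multi-bit relaying over a tandem of channels,'' arXiv:2208.02003, 2022.
\bibitem{SS} A.~Steiner and S.~Shamai, ``Single-user broadcasting protocols over a two-hop relay fading channel,'' \emph{IEEE Trans. Inf. Theory}, 2006.
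\bibitem{WY} P.~A. Whiting and E.~M. Yeh, ``Broadcasting over uncertain channels with decoding delay constraints,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{Foschini} G.~J. Foschini, ``Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas,'' \emph{Bell Labs Tech. J.}, 1996.
\bibitem{WSK} L.~Wang, E.~\c{S}a\c{s}o\u{g}lu, and Y.-H. Kim, ``Sliding-window superposition coding for interference networks,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{Lun} D.~S. Lun, M.~M\'edard, R.~Koetter, and M.~Effros, ``On coding for reliable communication over packet networks,'' \emph{Physical Communication}, 2008.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{MMRU} C.~M\'easson, A.~Montanari, T.~Richardson, and R.~Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, 2009.
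\bibitem{PSS} M.~Peleg, A.~Sanderovich, and S.~Shamai, ``On extrinsic information of good binary codes operating over Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, 2007.
\bibitem{BWO} Y.~Bai, X.~Wu, and A.~\"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' \emph{IEEE Trans. Inf. Theory}, 2023.
\end{thebibliography}

\end{document}
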